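# Stacked SVD or something better? Minimax data integration under non-Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimally weighted Stack-SVD estimates a singular vector shared by several noisy matrices. Its limiting performance depends neither on the singular vectors nor on the shape of the noise distribution. Baharav, Nicol, Irizarry and Ma asked for the best performance that any estimator can guarantee uniformly over the singular vectors. Results for delocalized vectors suggest multiplying each squared signal strength by the Fisher information $F$ of the noise. We show that this rule gives the correct detectability threshold and is exact for weak signals. For stronger signals it fails, because the hardest singular vectors become partly localized. We construct estimators that guarantee an explicit value $\gamma_F$, and prove that no larger guarantee in terms of $F$ is possible. It follows that, above its threshold, weighted Stack-SVD is minimax only for Gaussian noise. For a single table we also obtain a second-order expansion of the minimax value, and its exact value under exponential or Poisson noise.

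## 1 Introduction

Large studies often record the same $d$ features on several groups of samples, such as the cells of different patients, and look for a direction that the groups have in common. A standard model takes table $i$ to be an $n_i\times d$ signal $\theta_i u_i v^\top$ plus noise, with $v$ shared. Baharav, Nicol, Irizarry and Ma [2] compared two spectral estimators of $v$ in the regime $n_i/d\to c_i$. The better one is weighted Stack-SVD, which rescales the tables, stacks them, and takes the top right singular vector (see also [9]). Its *performance*, the limit of $\langle\hat v,v\rangle^2$, is an explicit number $\gamma^\star(\theta,c)$. The authors close by asking for the largest performance attainable uniformly over all singular vectors.

Much is known when the singular vectors are delocalized. For Gaussian noise, the Bayes risk formulas of Miolane [16] and Behne and Reeves [4] identify $\gamma^\star$ as the optimum. For other smooth noise distributions, the Bayesian problem depends on the noise only through its Fisher information $F$ [14, 15]. This gain is realized by applying the score function to each entry before the SVD [6, 12, 17, 18]. These results suggest the answer $\gamma^\star(\sqrt F\theta,c)$, which we call the *Fisher rule*. However, the estimators all require the entries of the signal to be small compared with those of the noise. Recent optimality results for several matrices concern rates [1] or Gaussian noise with random spikes [21]. To our knowledge, the uniform question has remained open for non-Gaussian noise.

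The obstacle is visible in an example from [2]. If a single table has a left singular vector with one nonzero coordinate, then reading off that row gives performance $\theta^2/(1+\theta^2)$, which beats the SVD. But each coordinate of $v$ is then observed only once, whereas the Fisher gain comes from pooling many weak observations. Localization removes the cost of estimating $u_i$, but it can also remove the benefit of non-Gaussian noise. We determine the balance between these effects (Table 1).

- We construct a *screened* Stack-SVD which guarantees, up to an arbitrarily small error, an explicit performance $\gamma_F$ for all singular vectors (Theorem 1).
- We prove that $\gamma_F$ is exactly the infimum of the minimax performance over noise distributions with Fisher information $F$. This holds for any number of tables, signal strengths and aspect ratios (Theorem 2).
- For each such distribution we find the exact threshold, and the exact minimax performance on an explicit region above it. Weighted Stack-SVD is uniformly improvable whenever the noise is not Gaussian (Corollary 1).
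- For a single strong table, we show that the Fisher rule fails for every non-Gaussian distribution, and we give the correct expansion (Theorem 3).

The estimator combines norm screening, as in [11], with an entrywise transform and weights on both rows and columns. The impossibility proof uses the cavity method (see [16]) with a partly localized prior. It needs no smoothness beyond $F<\infty$.

Section 2 defines the problem and the estimator. Sections 3 and 4 state the matching bounds, and Section 5 compares them with the known formulas. Proofs are in the supplement.

| | Weighted Stack-SVD | This paper | Fisher rule |
|---|---|---|---|
| Threshold | $\sum_i\theta_i^4/c_i>1$ | $F^2\sum_i\theta_i^4/c_i>1$ | $F^2\sum_i\theta_i^4/c_i>1$ |
| Performance $f$ | $\gamma^\star(\theta,c)$ | $\gamma_F(\theta,c)$ | $\gamma^\star(\sqrt F\theta,c)$ |
| Guaranteed for all singular vectors | yes | yes | no |
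| $1/(1-f)$ for one strong table | $\theta^2+1-c$ | $\theta^2+1-c\,(1-\sqrt{1-1/F})^2$ | $F\theta^2+1-c$ |

*Table 1. Summary of results. The last row holds up to $o(1)$ as $\theta\to\infty$, for $c\le 4F^2$.*

## 2 Problem formulation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{\rm HS}$ for the Frobenius norm. The *energy* of a vector is its squared norm. A random vector or matrix is $o_P(1)$ if its norm tends to zero in probability.

### 2.1 Model setup

We observe
$$X_i=\theta_i u_i v^\top+E_i\in\mathbb R^{n_i\times d},\qquad i=1,\dots,M,$$
where $u_i$ and $v$ are arbitrary unit vectors. The following assumptions hold throughout.

**Assumption 1.** The entries of the matrices $\sqrt d\,E_i$ are independent copies of $z\sim\mu$. The law $\mu$ is fixed and has mean zero, variance one and finite moments of all orders.

**Assumption 2.** The number $M$ and the strengths $\theta_i>0$ are fixed, and $n_i/d\to c_i\in(0,\infty)$.

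The minimax performance is
$$f^\star_\mu(\theta,c)=\liminf_{d\to\infty}\ \sup_{\hat v}\ \inf_{u_1,\dots,u_M,v}\ \mathbb E\langle\hat v,v\rangle^2 .$$
Here $\hat v$ ranges over unit-norm estimators, which may be randomized and may use $\theta$ and $\mu$. Our upper bounds also hold with $\limsup$ in place of $\liminf$. The benchmark is the following result.

**Proposition 1** ([2, Theorem 1]). *Stack-SVD with weights $\theta_i/\sqrt{\theta_i^2+c_i}$ has performance $\gamma^\star(\theta,c)$. This is zero if $\sum_i\theta_i^4/c_i\le1$, and is otherwise the root $x\in(0,1)$ of*
$$\sum_i\frac{\theta_i^4(1-x)}{c_i+\theta_i^2x}=1. \tag{1}$$

The Fisher information of $\mu$ is
$$F=\sup_\psi\frac{(\mathbb E\psi'(z))^2}{\operatorname{Var}\psi(z)}\in[1,\infty], \tag{2}$$
with the supremum over smooth, compactly supported $\psi$ of positive variance. It is finite exactly when $\mu$ has an absolutely continuous density $p$ with $\int p'^2/p<\infty$, and it then equals that integral [10, Section 4.4]. It equals one only for Gaussian noise.

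### 2.2 The estimator

Stack the tables into $X=uv^\top+E\in\mathbb R^{n\times d}$, where $u=(\theta_1u_1,\dots,\theta_Mu_M)$. Fix a bounded smooth function $\psi$ with bounded derivatives such that
$$\mathbb E\psi(z)=0,\qquad \mathbb E\psi(z)^2=1,\qquad \mathbb E\psi'(z)=\sqrt J>0 .$$
By (2), we can take $J$ arbitrarily close to $F$, or arbitrarily large if $F=\infty$. Screened Stack-SVD has three steps.

**Step 1: screen.** Estimate $u_j^2$ by $\|X_{j\cdot}\|^2-1$, and $v_k^2$ by $(\|X_{\cdot k}\|^2-n/d)/\|\theta\|^2$. Draw $\vartheta$ uniformly from $[d^{-0.1},2d^{-0.1}]$. Call a row or column *heavy* if its estimate exceeds $\vartheta$, and *light* otherwise.

Let $\tau_i$ be the energy of $u$ on the light rows of table $i$, and let $q$ be the energy of $v$ on the light columns. Estimate them by subtracting the heavy estimates from $\theta_i^2$ and from $1$, and taking positive parts.

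**Step 2: transform.** On the block of light rows and light columns, form $Z=\psi(\sqrt dX)/\sqrt d$ entrywise. Let $\ell=\lceil d^{0.95}\rceil$, and let $\|\cdot\|_{(2\ell)}$ be the largest operator norm of a $2\ell\times2\ell$ submatrix. Within this block, choose $\hat\Delta$ supported on an $\ell\times\ell$ submatrix to minimize
$$\|Z-\sqrt JX-\hat\Delta\|_{(2\ell)} .$$
Obtain $\bar X$ from $X$ by replacing the light–light block with $Z-\hat\Delta$ and dividing the heavy–heavy block by $\sqrt J$.

**Step 3: weight.** Using the estimated energies, put
$$P_i=J\tau_i,\qquad \alpha=\sum_i(\theta_i^2-\tau_i),\qquad \beta=\frac{1-q}{J},\qquad U=\alpha+\sum_iP_i,\qquad V=\beta+q .$$
Define diagonal matrices by
$$A_{jj}=\begin{cases}P_i/(c_i+P_iV),& j\text{ light, in table }i,\\ 1/V,& j\text{ heavy},\end{cases}\qquad B_{kk}=\begin{cases}q/(1+qU),& k\text{ light},\\ 1/U,& k\text{ heavy}.\end{cases}$$
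Let $\omega$ be the top right singular vector of $A^{1/2}\bar XB^{1/2}$. Multiply the heavy coordinates of $B^{1/2}\omega$ by $\sqrt J$, and normalize to obtain $\hat v$.

If nothing is heavy, Step 3 is weighted Stack-SVD for the strengths $\sqrt J\theta$. The correction $\hat\Delta$ handles coordinates that are too small to be screened but large enough to be distorted by $\psi$.

## 3 Analysis of screened Stack-SVD

We first motivate the formula. Let $s$ and $t$ be the signal-to-noise ratios at which a light column and a light row are observed. Heavy coordinates are learned consistently, but their data are used without the transform. Light coordinates are only partly learned, but the learned part receives the factor $F$. This leads to
$$\mathsf S(t)=\sum_i\Big[\theta_i^2-\tau_i+\frac{F\tau_i^2\,t}{c_i+\tau_it}\Big],\qquad \mathsf T(s)=1-q+\frac{Fq^2s}{1+qs}. \tag{3}$$

For $0<F<\infty$, let $s$ be the largest nonnegative solution of $s=\mathsf S(\mathsf T(s))$, and let $t=\mathsf T(s)$. Define
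$$\Gamma_F(\tau,q)=1-\frac q{1+qs},\qquad \gamma_F(\theta,c)=\min_{0\le\tau_i\le\theta_i^2,\ 0\le q\le1}\Gamma_F(\tau,q). \tag{4}$$
Set $\gamma_\infty=\|\theta\|^2/(1+\|\theta\|^2)$. The fully delocalized choice $\tau_i=\theta_i^2$, $q=1$ gives $\Gamma_F=\gamma^\star(\sqrt F\theta,c)$, as one sees by substituting $x=s/(1+s)$.

**Theorem 1.** *Screened Stack-SVD satisfies*
$$\liminf_{d\to\infty}\ \inf_{u_1,\dots,u_M,v}\mathbb E\langle\hat v,v\rangle^2\ge\gamma_J(\theta,c).$$
*Consequently $f_\mu^\star(\theta,c)\ge\gamma_F(\theta,c)$ for every $\mu$ with Fisher information $F\in[1,\infty]$.*

The proof, in Appendix A, shows that $\bar X$ is again a rank-one matrix plus noise. A resolvent calculation then gives the limit $\Gamma_J(\tau,q)$.

To understand the minimum in (4), let $F>1$ and put
$$w_F=\sqrt{\frac F{F-1}}-1,\qquad \kappa_F=\big(\sqrt F-\sqrt{F-1}\big)^2 .$$
The function $w-Fw^2/(1+w)$ increases on $[0,w_F]$, where it reaches $\kappa_F$, and then decreases. Taking $w=\tau_it/c_i$ shows that the $i$th term of $\mathsf S(t)$ is smallest at
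$$\tau_i=\min\{\theta_i^2,\ c_iw_F/t\}. \tag{5}$$
A weak table is therefore hardest when its left singular vector is delocalized. A table with $\theta_i^2/c_i>w_F/t$ is hardest when all its energy above $c_iw_F/t$ is localized. Such a table contributes only $\theta_i^2-c_i\kappa_F/t$ to $s$.

## 4 Optimality over all estimators

Screened Stack-SVD makes no use of the noise distribution on the heavy rows and columns. The next theorem shows that, in the worst case, nothing is lost by this.

**Theorem 2.** *Let $1\le F<\infty$.*

*(a) Every $\mu$ with Fisher information $F$ satisfies $f_\mu^\star(\theta,c)\le\gamma^\star(\sqrt F\theta,c)$.*

*(b) There are mixtures $\mu_\delta$ of two centered Gaussians, each with variance one and Fisher information $F$, such that $f^\star_{\mu_\delta}(\theta,c)\to\gamma_F(\theta,c)$ as $\delta\to0$, for all $M$, $\theta$ and $c$. Hence*
$$\inf_{\mu:\ F(\mu)=F}f_\mu^\star(\theta,c)=\gamma_F(\theta,c).$$

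Part (a) is the bound expected from [4, 14, 15, 16], here under the sole regularity condition $F<\infty$. Part (b) shows that the minimization in (4) is unavoidable.

Both parts are proved in Appendix B. We give each singular vector one known coordinate and make the rest uniform on a sphere. Removing one row or column at a time yields inequalities between the Bayes risks of the left and right vectors. These inequalities reproduce (3).

## 5 Relative performance of methods

**Proposition 2.** *Let $1<F<\infty$, and suppose that $x=\gamma^\star(\sqrt F\theta,c)$ is positive.*

*(a) $\gamma_F>\gamma^\star(\theta,c)$.*

*(b) $\gamma_F=x$ if*
$$Fx\le\min\Big\{1,\ w_F\min_i\frac{c_i}{\theta_i^2}\Big\}, \tag{6}$$
*while $\gamma_F<x$ if $Fx>w_F\min_ic_i/\theta_i^2$.*

*(c) $\gamma_F\le\gamma_\infty$, and $\gamma_F\to\gamma_\infty$ as $F\to\infty$.*

Combining this with Theorems 1 and 2 gives conclusions for each individual noise distribution.

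**Corollary 1.** *The minimax performance is positive if and only if $F^2\sum_i\theta_i^4/c_i>1$. It equals $\gamma^\star(\sqrt F\theta,c)$ on the region (6). When $\gamma^\star(\theta,c)>0$, weighted Stack-SVD is minimax if and only if the noise is Gaussian.*

For a single table we can also evaluate $f^\star_\mu$ far from the threshold. The effect of localization is thus not peculiar to the mixtures in Theorem 2.

**Theorem 3.** *Let $M=1$.*

*(a) If $1<F<\infty$ and $c\le4F^2$, then as $\theta\to\infty$,*
$$\frac1{1-f^\star_\mu(\theta,c)}=\theta^2+1-c\Big(1-\sqrt{1-1/F}\Big)^2+o(1).$$
*The inequality "$\le$" holds for every $c$.*

*(b) If $\mu$ is a standardized exponential or Poisson law, then $f_\mu^\star(\theta,c)=\theta^2/(1+\theta^2)$ for all $\theta$ and $c$.*

In part (a), the Fisher rule predicts a leading term $F\theta^2$. The true leading term is that of the ordinary SVD, and only the penalty for the aspect ratio is reduced. In part (b), the value that [2] obtains for a one-sparse left singular vector is attainable for all singular vectors, and the one-sparse case is least favorable.

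| $\theta^2$ | 0.6 | 1 | 2 | 10 |
|---|---|---|---|---|
| SVD | 0 | 0 | 0.500 | 0.900 |
| $\gamma_F$ | 0.167 | 0.447 | 0.651 | 0.908 |
| Fisher rule | 0.167 | 0.500 | 0.750 | 0.950 |

*Table 2. The three formulas evaluated at $M=c=1$ and $F=2$, the Fisher information of Laplace noise.*

## 6 Discussion

Non-Gaussian noise lowers the detectability threshold by the full Fisher factor, with no assumption on the singular vectors. The gain in performance is more limited, and $\gamma_F$ is exactly what Fisher information can guarantee.

Several questions remain. For a given $\mu$ outside the cases of Corollary 1 and Theorem 3, we know only that $f_\mu^\star$ lies between $\gamma_F$ and the Fisher rule. The correction $\hat\Delta$ is defined by exhaustive search, so we make no claim of polynomial running time. The proof shows that it can be omitted when $\sqrt d\,|u_jv_k|\to0$ uniformly over light pairs. Finally, we assume all moments where [2] assumes four, and we treat only rank one with known $\theta$ and $\mu$.

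# Supplementary Material

## A Proofs for screened Stack-SVD

### A.1 Preliminaries

Write $\Psi=\mathsf S\circ\mathsf T$.

**Lemma 1.** *For $s'\ge0$, we have $\Psi(s')\ge s'$ if and only if $s'\le s$. The solution $s$ is continuous in $(\tau,q,F)$. If $F^2\sum_i\theta_i^4/c_i>1$, then $s,t>0$ for all $(\tau,q)$.*

*Proof.* The function $\Psi$ is bounded, continuous and concave, with $\Psi(0)\ge0$. This gives the first claim. It is also rational, so it cannot agree with the identity on an interval. Hence $\Psi(s')>s'$ on $(0,s)$ and $\Psi(s')<s'$ on $(s,\infty)$. These strict inequalities persist under small changes of the parameters, which gives continuity.

For the last claim, $\Psi(0)>0$ unless $\tau_i=\theta_i^2$ for all $i$ and $q=1$. In that case $\Psi'(0)=F^2\sum_i\theta_i^4/c_i>1$. So $s>0$, and then $t>0$. ∎

We use the following known result.

**Lemma 2** ([3, 13, 19]). *Let $\sqrt d\,G$ be an $n\times d$ matrix with i.i.d. bounded entries of mean zero and variance one. Split its rows into blocks of sizes $n_i$, with $n_i/d\to c_i$. Let $m,m_i>0$ satisfy $m^2\sum_ic_im_i^2<1$, and put*
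$$D_i=\frac1{m_i}+m,\qquad \zeta=\frac1m+\sum_ic_im_i,\qquad H=\begin{pmatrix}\operatorname{diag}(D_iI_{n_i})&-G\\-G^\top&\zeta I_d\end{pmatrix}.$$
*With probability tending to one, the smallest eigenvalue of $H$ exceeds a positive constant. For deterministic $\rho,\rho'$ of bounded norm,*
$$\rho^\top H^{-1}\rho'=\rho^\top\operatorname{diag}(m_1I_{n_1},\dots,m_MI_{n_M},mI_d)\rho'+o_P(1).$$

To match this with the references, consider the convex function $x\mapsto1/x+\sum_ic_i/(D_i-x)$ on $(0,\min_iD_i)$. Its minimum is the right edge of the limiting spectrum of $G^\top\operatorname{diag}(D_i^{-1}I_{n_i})G$ [19]. The hypothesis says that its derivative at $m$ is negative, so $\zeta$ lies beyond that edge. The two conclusions are then the absence of outliers [3] and the anisotropic law outside the spectrum [13].

### A.2 Screening and transformation

By Rosenthal's inequality, each estimate of $u_j^2$ or $v_k^2$ in Step 1 has error $O(d^{-1/2})$ in every $L^r$. All errors are therefore below $d^{-0.4}$ with probability tending to one.

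Only $O(d^{0.1})$ squared coordinates exceed $d^{-0.1}/2$. The probability that $\vartheta$ falls within $d^{-0.4}$ of one of them is $O(d^{-0.2})$. So, with probability tending to one uniformly in $u$ and $v$, the heavy sets are exactly
$$\{j:u_j^2>\vartheta\}\quad\text{and}\quad\{k:v_k^2>\vartheta\},$$
and the estimated energies have error $O(d^{-0.3})$.

From now on we condition on $\vartheta$ and use these deterministic sets, which have size $O(d^{0.1})$. Obtain $\bar u$ from $u$ by multiplying its light coordinates by $\sqrt J$. Obtain $\bar v$ from $v$ by dividing its heavy coordinates by $\sqrt J$. With $z_{jk}=\sqrt dE_{jk}$, let $G_{jk}$ equal $\psi(z_{jk})/\sqrt d$ on the light–light block, zero on the heavy–heavy block, and $E_{jk}$ elsewhere.

**Lemma 3.** $\bar X=\bar u\bar v^\top+G+o_P(1)$.

*Proof.* The identity is exact on the mixed blocks. On the heavy–heavy block, $E$ has expected squared Frobenius norm $O(d^{-0.8})$. It remains to treat the light–light block, to which we now restrict all sums and matrices.

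Let $R$ and $C$ index the $\ell$ largest light coordinates of $|u|$ and $|v|$. Outside $R\times C$ we have $du_j^2v_k^2=O(d^{0.9}/\ell)=O(d^{-0.05})$. Taylor's formula gives
$$Z_{jk}-G_{jk}-\sqrt Ju_jv_k=u_jv_k\big(\psi'(z_{jk})-\sqrt J\big)+O(\sqrt d\,u_j^2v_k^2).$$
Outside $R\times C$, the last terms have total Frobenius norm $O(d^{-0.025})$. The first terms on the right form a matrix $W$ with independent centered entries of size $O(|u_jv_k|)$. Thus
$$\mathbb E\|W\|^4\le\mathbb E\operatorname{tr}\big[(WW^\top)^2\big]=O\Big(\sum_ju_j^4+\sum_kv_k^4\Big)=O(d^{-0.1}).$$
Hence $Z=\sqrt Juv^\top+G+\Delta+o_P(1)$ for some $\Delta$ supported on $R\times C$.

Next, $\|G-\sqrt JE\|_{(2\ell)}\to0$ in probability. To see this, truncate the $z_{jk}$ at $d^{0.01}$. With probability tending to one no entry changes, and the means change by less than any power of $d$. By Hoeffding's inequality, a fixed bilinear form in unit vectors exceeds $d^{-0.01}$ with probability $\exp(-\Omega(d^{0.96}))$. A union bound over supports and $1/4$-nets costs only $\exp(O(\ell\log d))$.

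Finally, $\hat\Delta-\Delta$ is supported on a $2\ell\times2\ell$ submatrix. The definition of $\hat\Delta$ gives
$$\|\hat\Delta-\Delta\|\le2\|Z-\sqrt JX-\Delta\|_{(2\ell)}=2\|G-\sqrt JE\|_{(2\ell)}+o_P(1)=o_P(1).\qquad∎$$

### A.3 Proof of Theorem 1

Use (3) with $J$ in place of $F$. We may assume $J^2\sum_i\theta_i^4/c_i>1$, since otherwise $\gamma_J=0$.

Take any sequence of singular vectors and thresholds, and pass to a subsequence on which the light energies converge. Write $(\tau,q)$ for their limits. It suffices to prove that $\langle\hat v,v\rangle^2\to\Gamma_J(\tau,q)$ in probability.

Replacing the weights by their limits changes $A^{1/2}\bar XB^{1/2}$ by $o_P(1)$. A group of light rows or columns with zero limiting energy has weight zero, and we delete it.

**The noise resolvent.** By Lemma 1, $s,t>0$. Put
$$\bar t=t/J,\qquad m=\frac q{1+qs},\qquad m_i=\frac{P_i}{c_i+P_i\bar t},\qquad \Lambda=\sum_ic_im_i^2 .$$
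The fixed-point equations become
$$\bar t=\beta+qms=V-m,\qquad s=\alpha+\bar t\sum_iP_im_i=U-\sum_ic_im_i. \tag{7}$$
Unless $m^2\Lambda=0$, the inequalities $m<q$ and $c_im_i\le P_i$ give
$$m^2\Lambda<qm\sum_iP_im_i=\frac{(\bar t-\beta)(s-\alpha)}{s\bar t}\le1 .$$

Consider
$$L=\begin{pmatrix}A^{-1}&-G\\-G^\top&B^{-1}\end{pmatrix}.$$
By (7), its restriction $H$ to light coordinates has the form in Lemma 2. Removing $O(d^{0.1})$ rows and columns does not affect that lemma. If all light rows or all light columns were deleted, $H$ is diagonal and the lemma's conclusions hold trivially.

Let $-N$ be the block of $L$ linking light coordinates to heavy ones. Its $O(d^{0.1})$ columns are independent of one another and of $H$. Given $H$ with bounded inverse, the entries of $N^\top H^{-1}N$ have variance $O(1/d)$. The off-diagonal entries have mean zero. The diagonal means are partial traces of $H^{-1}/d$, which tend to $m$ for a heavy row and to $\sum_ic_im_i$ for a heavy column. The same variance calculation gives $\|N\|=O_P(1)$, and $N^\top H^{-1}\rho=o_P(1)$ for bounded deterministic $\rho$.

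By (7), the Schur complement of $H$ is therefore diagonal up to $o_P(1)$, with entries $\bar t$ on heavy rows and $s$ on heavy columns. It follows that $L$ is bounded below by a positive constant with probability tending to one. In bilinear forms with bounded deterministic vectors, $L^{-1}$ acts as the diagonal matrix with entries
$$m_i,\qquad 1/\bar t,\qquad m,\qquad 1/s \tag{8}$$
on light rows, heavy rows, light columns and heavy columns, respectively.

**The top singular vector.** Let $\rho=(\bar t\bar u,s\bar v)$ and $(\hat x,\hat y)=L^{-1}\rho$. By (7) and (8),
$$\langle\bar u,\hat x\rangle\to s,\qquad\langle\bar v,\hat y\rangle\to\bar t .$$
Lemma 3 then gives $\bar X\hat y=A^{-1}\hat x+o_P(1)$ and $\bar X^\top\hat x=B^{-1}\hat y+o_P(1)$. Thus $B^{-1/2}\hat y$, whose norm is bounded away from zero, is an approximate right singular vector of $A^{1/2}\bar XB^{1/2}$ with singular value one.

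The lower bound on $L$ keeps $\|A^{1/2}GB^{1/2}\|$ below one by a constant. The same holds for the second singular value of $A^{1/2}\bar XB^{1/2}$. Hence $B^{1/2}\omega$ is asymptotically proportional to $\hat y$.

**The overlap.** The block inverse formula and (8) give
$$\hat y_{\rm heavy}=\bar v_{\rm heavy}+o_P(1),\qquad\langle v_{\rm light},\hat y_{\rm light}\rangle\to qms=q-m. \tag{9}$$
It remains to find $\|\hat y_{\rm light}\|^2$ when $q>0$. Add $\varepsilon$ to the light-column diagonal entries of $L$, and call the result $L_\varepsilon$. Near zero, $\rho^\top L_\varepsilon^{-1}\rho$ is convex in $\varepsilon$, and its derivative at zero is $-\|\hat y_{\rm light}\|^2$. By the argument above, its limit is
$$\bar t^2\sum_iP_im_i(\varepsilon)+\frac{\bar t^2\alpha}{V-m(\varepsilon)}+s^2q\,m(\varepsilon)+\frac{s^2\beta}{U-\sum_ic_im_i(\varepsilon)} .$$
Here $m(\varepsilon)$ and $m_i(\varepsilon)$ solve the equations of Lemma 2 with $\zeta+\varepsilon$ in place of $\zeta$. Implicit differentiation gives $m'=-m^2/(1-m^2\Lambda)$ and $m_i'=m_i^2m'$. By convexity the derivatives converge, so
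$$\|\hat y_{\rm light}\|^2\to\frac{m^2}{1-m^2\Lambda}\Big[\bar t^2\sum_iP_im_i^2+\alpha+s^2q+\beta\Lambda\Big].$$
Using $\bar tP_im_i=P_i-c_im_i$ and (7), the bracket equals
$$s+s^2q-(\bar t-\beta)\Lambda=\frac{qs}m(1-m^2\Lambda).$$
Hence $\|\hat y_{\rm light}\|^2\to q-m$.

Together with (9), this shows that $(\sqrt J\hat y_{\rm heavy},\hat y_{\rm light})$ has both energy and inner product with $v$ tending to $1-m$. Therefore $\langle\hat v,v\rangle^2\to1-m=\Gamma_J(\tau,q)$.

For the second assertion, let $J\to F$. Use Lemma 1 if $F<\infty$, and Proposition 2(c) if $F=\infty$. ∎

## B Proofs for optimality

Throughout this appendix $F<\infty$, and $z,z'$ denote independent vectors with i.i.d. entries from $\mu$. MMSE stands for minimum mean squared error. We use three standard facts.

**(i)** The location family of $\mu$ is differentiable in quadratic mean, with score $\varphi=-p'/p$. The laws of $z+x$ and $z+x'$, for fixed $x,x'$, are within $\sqrt F\|x-x'\|$ in total variation [8, 20].

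**(ii)** If two joint laws of a parameter and data are $o(1)$ apart in total variation, and the parameter has bounded fourth moments, then their MMSEs differ by $o(1)$. This follows by truncating the estimators.

**(iii)** Suppose a bounded random vector $w$ is observed through some data and through $\sqrt\lambda\,w+g$, with $g$ an independent standard Gaussian vector. Its posterior covariance satisfies $\frac{\partial}{\partial\lambda}\mathbb E\operatorname{tr}\Sigma=-\mathbb E\|\Sigma\|_{\rm HS}^2$ [5, 7].

### B.1 A single row or column

For a vector $a$ and $h>0$, let $r(a,h)$ be the MMSE for estimating $\xi\sim N(0,1/h)$ from $\xi a+z'$.

**Lemma 4.** *Let $x$ be a sequence of random vectors of uniformly bounded norm, with means $\bar x$. Suppose that*
$$\mathbb E\|x\|_\infty\to0,\qquad\|\operatorname{Cov}x\|_{\rm HS}\to0,\qquad F\|\bar x\|^2\to\sigma .$$
*Let $\xi\sim N(0,1/h)$, with $x,\xi,z,z'$ independent. The MMSE for $\xi$ given $(\xi x+z,\ \xi a+z')$ has lower limit at least $r(a,h+\sigma)$.*

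*Proof.* We first show that $x+z$ and $\bar x+z$ are $o(1)$ apart in total variation. After replacing $x$ by $\bar x$ on an event of vanishing probability, we may assume that $\|x\|_\infty\to0$ uniformly.

Choose a bounded centered $\varphi_0$ with $\|\varphi-\varphi_0\|_{L^2(\mu)}\le\varepsilon$, and let $F_0=\mathbb E\varphi_0^2$. For $y$ with small entries, define the density
$$D_y(z)=\prod_j\big(1+y_j\varphi_0(z_j)\big)$$
with respect to the law of $z$. By (i) and the subadditivity of squared Hellinger distance, the resulting law is within $\varepsilon\|y\|$ of the law of $y+z$ in total variation. For bounded $y,y'$ with vanishing entries,
$$\mathbb E_zD_yD_{y'}=\prod_j(1+F_0y_jy_j')=e^{F_0\langle y,y'\rangle}+o(1).$$
If $x'$ is an independent copy of $x$, the covariance hypothesis makes both $\langle x,x'\rangle$ and $\langle x,\bar x\rangle$ equal to $\|\bar x\|^2+o_P(1)$. Expanding the square gives $\mathbb E_z(\mathbb E_xD_x-D_{\bar x})^2\to0$. Letting $\varepsilon\to0$ proves the claim.

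Apply the claim to $\xi x$ for each fixed $\xi$, and integrate over $\xi$. By (ii), we may replace $x$ by $\bar x$ in the lemma.

Since $\|\bar x\|_\infty\to0$, the experiments $\{\xi\bar x+z\}$ are locally asymptotically normal, with limit $\{\sqrt\sigma\xi+g\}$ [8, Chapter VI]. By the asymptotic representation theorem [20, Chapter 9] and Fatou's lemma, the lower limit of the Bayes risk is at least the Bayes risk given $(\sqrt\sigma\xi+g,\ \xi a+z')$. Given the first of these observations, $\xi$ is Gaussian with variance $1/(h+\sigma)$. The limiting risk is therefore $r(a,h+\sigma)$. ∎

### B.2 A partly localized prior

**Proposition 3.** *Fix $\tau_i\in(0,\theta_i^2]$, $q\in(0,1]$ and $\varepsilon\ge0$. Put*
$$a_i=\sqrt{\theta_i^2-\tau_i},\qquad b=\sqrt{1-q},\qquad h_{\max}=\frac1q+\max_i\frac{c_i}{\tau_i}+F\Big(1+\sum_i\tau_i\Big).$$
*Suppose that for all $0<h\le h_{\max}$,*
$$\frac1{r(a,h)}\le h+\|a\|^2+\varepsilon,\qquad\frac1{r(b,h)}\le h+b^2+\varepsilon. \tag{10}$$
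*Then there are $s',t'\ge0$ such that*
$$s'\le\varepsilon+\mathsf S(t'),\qquad t'\le\varepsilon+\mathsf T(s'),\qquad f^\star_\mu\le1-\frac q{1+qs'} .$$

*Proof.* Let $\theta_iu_i=(a_i,x_i)$ and $v=(b,y)$. Here $x_i$ and $y$ are independent and uniform on spheres of radii $\sqrt{\tau_i}$ and $\sqrt q$. Write $x=(x_1,\dots,x_M)$. Give the statistician the extra observation $\sqrt{\eta d}\,(x,y)+g$, where $\eta\le d^{-1/2}$ is chosen below. Let $e_i$ and $e$ be the MMSEs of $x_i$ and $y$.

**Separating a column.** Write $y=(\xi/\sqrt d,\sqrt{q-\xi^2/d}\;y')$, where $y'$ is a uniform unit vector independent of $\xi$. Make three changes, in this order:

1. Replace the radius $\sqrt{q-\xi^2/d}$ by $\sqrt q$.
2. Replace the extra observation of $\xi$ by pure noise.
3. Replace the law of $\xi$ by $N(0,q)$.

The first change moves the means of $\sqrt dX$ and of the extra observation by $O(\xi^2/\sqrt d)$ in Frobenius norm. The second moves one mean by $\sqrt\eta\,|\xi|$. The density of $\xi$ converges to that of $N(0,q)$. By (i), the joint law of $x$, $\xi$ and the data therefore changes by $o(1)$ in total variation, uniformly in $\eta$.

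In the modified model, the separated column of $\sqrt dX$ is $(\xi x+z,\ \xi a+z')$. If $\mathcal D$ denotes all other data, then $(x,\mathcal D)$ is independent of $(\xi,z,z')$.

Define $M$ further models by separating one row of each table in the same way. For table $i$, the row is $(\xi y+z,\ \xi b+z')$ with $\xi\sim N(0,\tau_i/c_i)$.

**Choosing $\eta$.** Apply (iii) to the original model, and to the remaining parameters given $\mathcal D$ in each of the $M+1$ modified models. Integrate over $\eta\in[0,d^{-1/2}]$ and sum. This gives one value of $\eta$ at which all these posterior covariances satisfy $\mathbb E\|\Sigma\|_{\rm HS}^2=O(d^{-1/2})$. In particular, every unit estimator satisfies
$$\mathbb E\langle\hat v,v\rangle^2\le\mathbb E\big\|\mathbb E[v\mid\text{data}]\big\|^2+\mathbb E\|\Sigma\|=1-e+o(1). \tag{11}$$
Pass to a subsequence on which $e$ tends to its lower limit and all $e_i$ converge. We use the same letters for the limits.

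**The two inequalities.** In the column model, let $\bar x=\mathbb E[x\mid\mathcal D]$. By (ii),
$$\mathbb E\|\bar x\|^2\le\sum_i(\tau_i-e_i)+o(1).$$
The conditional law of $x$ satisfies the first two displayed hypotheses of Lemma 4 in probability. The lemma, applied along subsequences, and (10) show that the conditional MMSE of $\xi$ is at least
$$\big(1/q+F\|\bar x\|^2+\|a\|^2+\varepsilon\big)^{-1}-o_P(1).$$
Take expectations, use Jensen's inequality, and sum over the exchangeable coordinates of $y$. This gives
$$e\ge\frac q{1+qs'},\qquad\text{where}\quad s'=\varepsilon+\|a\|^2+F\sum_i(\tau_i-e_i).$$
The same argument for the rows gives
$$e_i\ge\frac{c_i\tau_i}{c_i+\tau_it'},\qquad\text{where}\quad t'=\varepsilon+b^2+F(q-e).$$
Substituting these bounds into the definitions of $s'$ and $t'$ yields $s'\le\varepsilon+\mathsf S(t')$ and $t'\le\varepsilon+\mathsf T(s')$. Equation (11) completes the proof. ∎

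### B.3 Proof of Theorem 2

(a) Take $\tau_i=\theta_i^2$ and $q=1$. Then $a=0$ and $b=0$, so (10) holds with $\varepsilon=0$. Proposition 3 and Lemma 1 give $f^\star_\mu\le\Gamma_F(\tau,1)=\gamma^\star(\sqrt F\theta,c)$.

(b) For $0<\delta<1$, let
$$\mu_\delta=(1-\delta)N(0,\sigma_1^2)+\delta N(0,\sigma_2^2),\qquad(1-\delta)\sigma_1^2+\delta\sigma_2^2=1,\qquad 0<\sigma_2\le1 .$$
The Fisher information is continuous in $\sigma_2$ and equals one at $\sigma_2=1$. It tends to infinity as $\sigma_2\to0$, because (2) is weakly lower semicontinuous and the limiting law has an atom. Choose $\sigma_2$ so that it equals $F$.

Revealing the mixture component of each noise entry can only lower the MMSE. Since $\sigma_1\ge1$,
$$r(a,h)\ge\frac{(1-\delta)^M}{h+\|a\|^2},\qquad r(b,h)\ge\frac{1-\delta}{h+b^2}.$$
For fixed positive $(\tau,q)$, condition (10) thus holds with $\varepsilon=O(\delta)$. As $\delta\to0$, any limit point of the numbers $s'$ in Proposition 3 satisfies $s'\le\Psi(s')$, and so is at most $s$. Hence
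$$\limsup_{\delta\to0}f^\star_{\mu_\delta}\le\Gamma_F(\tau,q).$$
By continuity, the infimum of the right side over positive $(\tau,q)$ is $\gamma_F$. Theorem 1 gives the reverse inequality. ∎

## C Proofs for relative performance

### C.1 Proof of Proposition 2

Fix a target $\chi\in[0,1)$. If $q\le1-\chi$, then $\Gamma_F(\tau,q)>\chi$, because $s>0$. If $q>1-\chi$, put
$$s_q=\frac1{1-\chi}-\frac1q,\qquad t_q=\mathsf T(s_q)=F\chi-(F-1)(1-q)\in(\chi,F\chi].$$
By Lemma 1, $\mathsf S(t_q)\ge s_q$ implies $\Gamma_F(\tau,q)\ge\chi$. The same implication holds with both inequalities strict.

(a) Take $\chi=\gamma^\star(\theta,c)$. If $\chi=0$, only the first case occurs. Otherwise, for $q>1-\chi$,
$$\mathsf S(t_q)\ge\sum_i\Big[\theta_i^2-\frac{c_i\tau_i}{c_i+\tau_it_q}\Big]\ge\sum_i\frac{\theta_i^4t_q}{c_i+\theta_i^2t_q}>\frac\chi{1-\chi}\ge s_q ,$$
where the strict inequality uses (1) and $t_q>\chi$. The minimum in (4) is attained, so $\gamma_F>\chi$.

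(b) Take $\chi=x$ and assume (6). By (5), $\mathsf S(t_q)$ is smallest at $\tau_i=\theta_i^2$. Using $t_q\le Fx$ and (1) for the strengths $\sqrt F\theta$,
$$\mathsf S(t_q)\ge t_q\sum_i\frac{F\theta_i^4}{c_i+F\theta_i^2x}=\frac x{1-x}-\frac{(F-1)(1-q)}{F(1-x)}\ge\frac x{1-x}-(1-q)\ge s_q .$$
The second inequality uses $Fx\le1$. Thus $\gamma_F\ge x$, and the delocalized choice attains $x$.

Now suppose that $Fx\theta_i^2/c_i>w_F$ for some $i$. Starting from the delocalized choice, a small decrease of $\tau_i$ strictly decreases $\mathsf S(Fx)$. By Lemma 1 it strictly decreases $s$, so $\gamma_F<x$.

(c) The choice $\tau=0$, $q=1$ gives $\Gamma_F=\gamma_\infty$. For every $(\tau,q)$, the calculation preceding (5) gives
$$\mathsf S(t')\ge\|\theta\|^2-\frac{\kappa_F\sum_ic_i}{t'},\qquad\mathsf T(s')\ge1-\frac{\kappa_F}{s'}. \tag{12}$$
Since $\kappa_F\to0$, each $s'\in(0,\|\theta\|^2)$ satisfies $\Psi(s')\ge s'$ for all $(\tau,q)$ once $F$ is large. Then $\gamma_F\ge s'/(1+s')$. ∎

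### C.2 Proof of Theorem 3(a)

Note that $\kappa_F/F=(1-\sqrt{1-1/F})^2$.

**Lower bound.** Let $(\tau,q)$ attain $\gamma_F$, and put $m=1-\gamma_F$. By Proposition 2, $m>0$ and $m\to0$ as $\theta\to\infty$. We have $t=1+(F-1)q-Fm$, so (12) gives
$$\frac1m=\frac1q+s\ge\theta^2+\frac1q-\frac{c\kappa_F}{1+(F-1)q}-o(1).$$
The expression $1/q-c\kappa_F/(1+(F-1)q)$ is nonincreasing on $(0,1]$. This follows by differentiation, using $1+(F-1)q\ge Fq$ and $c\kappa_F(F-1)\le c/4\le F^2$. Evaluating at $q=1$ and applying Theorem 1 gives the lower bound.

**Upper bound.** Apply Proposition 3 with $q=1$ and $\tau=cw_F/F$. Then $b=0$, $a^2=\theta^2-\tau\to\infty$, and $h_{\max}$ does not depend on $\theta$.

Estimating $a\xi$ from $a\xi+z$ has the same error as estimating $z$. So $a^2r(a,h)$ is the MMSE of $z$ in a Gaussian channel with signal-to-noise ratio $h/a^2$. For a variable with variance one and finite moments, the MMSE at signal-to-noise ratio $\lambda$ is $1-\lambda+o(\lambda)$ as $\lambda\to0$ [7]. Hence $1/r(a,h)=a^2+h+o(1)$ uniformly for $h\le h_{\max}$, and (10) holds with $\varepsilon=o(1)$. Since $\mathsf T\le F$,
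$$\frac1{1-f^\star_\mu}\le1+\varepsilon+\mathsf S(F+\varepsilon)=\theta^2+1-\frac{c\kappa_F}F+o(1).$$
This part did not use $c\le4F^2$. ∎

### C.3 Proof of Theorem 3(b)

Neither law has an absolutely continuous density, so $F=\infty$. Theorem 1 gives $f^\star_\mu\ge\theta^2/(1+\theta^2)$.

For the converse, let $(Z_\sigma)$ be the centered Lévy process with $Z_1\sim\mu$, and fix $0<\sigma<\theta^2$. Let the left singular vector be the first coordinate vector. For $k\ge2$, take $\xi_k=\theta\sqrt d\,v_k$ to be i.i.d. copies of $Z_\sigma$, and put $v_1=(1-\sum_{k\ge2}v_k^2)_+^{1/2}$. Then $\|v\|=1$ with probability tending to one, and $v_1^2\to1-\sigma/\theta^2$.

Only the first row $Y$ of $\sqrt dX$ carries information. Let $Y'=(Y_k)_{k\ge2}$. Exchangeability of the increments of $Z$ gives the classical identity $\mathbb E[\xi_k\mid Y']=\sigma Y_k/(1+\sigma)$. Given $Y'$, the residuals $\rho_k=\xi_k-\sigma Y_k/(1+\sigma)$ are independent and centered.

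The conditional mutual information $\mathcal I=I(\xi;Y_1\mid Y')$ is $O(\log d)$. For exponential noise, this holds because $Y_1$ has variance $O(d)$ and the noise has finite differential entropy. For Poisson noise, $v_1$ is determined by the sum and the sum of squares of the underlying counts. These are nonnegative integers with mean $O(d)$, and so have entropy $O(\log d)$.

Write $\rho_k=\rho_k'+\rho_k''$, where $\rho_k'$ is bounded and conditionally centered, and $\mathbb E(\rho_k'')^2\le\varepsilon$. Hoeffding's lemma and the Donsker–Varadhan inequality give, for any unit estimator,
$$\mathbb E\Big(\sum_{k\ge2}\hat v_k\rho_k'\Big)^2\le K_\varepsilon(1+\mathcal I)=o(d),$$
with $K_\varepsilon$ independent of $d$. Bounding the $\rho''$ term by Cauchy–Schwarz and letting $\varepsilon\to0$ gives $\sum_{k\ge2}\hat v_k\rho_k=o_P(\sqrt d)$. A second use of Cauchy–Schwarz yields
$$\langle\hat v,v\rangle^2\le v_1^2+\frac{\sigma^2\|Y'\|^2}{(1+\sigma)^2\theta^2d}+o_P(1)\ \longrightarrow\ 1-\frac{\sigma}{\theta^2(1+\sigma)} .$$
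Conditioning the prior on $\|v\|=1$ does not change this conclusion. Letting $\sigma\uparrow\theta^2$ gives $f^\star_\mu\le\theta^2/(1+\theta^2)$. ∎
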